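# THE CRITICAL INTEGRABILITY OF THE ACTIVATION FUNCTION FOR ALMOST EVERYWHERE CONVERGENCE OF ZONAL TRANSLATION NETWORK OPERATORS ON $S^q$, $q\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zonal translation network operators $M_{N,\phi}$ of Sheng, Wang and Zhou are studied pointwise, for an integrable activation function $\phi$ with no vanishing Legendre coefficient. On the sphere $S^q$, $q\ge 2$, it is shown that $M_{N,\phi}(f)\to f$ almost everywhere, for every sequence of positive quadrature rules of degree $2N$ and every $f=\phi*g$ with $g$ bounded, if and only if $\phi(x\cdot y)$ belongs to $L^{1+1/q}(S^q)$ as a function of $x$. No continuity or smoothness of $\phi$ is needed. On the circle, by a theorem of Rudin, even a bounded $\phi$ can fail.

*Mathematics Subject Classification*: 41A36, 41A55, 42C10, 60F15.

*Key words and phrases*: Zonal translation networks, Almost everywhere convergence, Positive quadrature, Riemann sums, de la Vallée Poussin means.

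## 1. Introduction

Approximation by translation networks is usually measured in norm. For periodic functions its degree was estimated by H. N. Mhaskar and C. A. Micchelli (see [1]). H. N. Mhaskar, F. J. Narcowich and J. D. Ward (see [2, 3]) treated the zonal networks $\sum_j c_j\phi(x\cdot\xi_j)$ on the unit sphere $S^q\subset R^{q+1}$ by means of positive quadrature. More precise rates have since been found for activation functions of ReLU type (see [4, 5]) and for analytic ones (see [6]).

Let $\sigma$ be the normalized surface measure on $S^q$, and let $\Pi_N$ be the class of spherical polynomials of degree at most $N$. Put $w(\theta)=c_q\sin^{q-1}\theta$, where $\int_0^\pi w\,d\theta=1$. We write $\phi\in L^p_w$ if

$$\|\phi\|_p^p=\int_0^\pi|\phi(\cos\theta)|^pw(\theta)\,d\theta=\int_{S^q}|\phi(x\cdot y)|^p\,d\sigma(x)<\infty .$$

For a finite signed measure $\mu$ let $\phi*\mu(x)=\int\phi(x\cdot y)\,d\mu(y)$, and for a function $g$ let $\phi*g=\phi*(g\sigma)$. A *positive quadrature rule of degree $n$* is a finitely supported measure $\nu=\sum_\xi a_\xi\delta_\xi$, $a_\xi\ge0$, which agrees with $\sigma$ on $\Pi_n$.

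B. H. Sheng, J. L. Wang and S. P. Zhou (see [7]) combined such a rule of degree $2N$ with de la Vallée Poussin and Riesz means. They obtained operators

$$M_{N,\phi}(f,x)=\sum_\xi a_\xi\,g_N(\xi)\,\phi(x\cdot\xi),$$

where $g_N\in\Pi_N$ depends linearly on $f$; the formula is recalled in Section 4. Their only hypotheses on $\phi$ are that $\phi\in L^p_w$ for some $p\geq 1$ and that no Legendre coefficient of $\phi$ vanishes. A network is evaluated point by point, while such a $\phi$ may be unbounded on every interval. This leads to the question of the present paper: *for which $\phi$ do the values $M_{N,\phi}(f,x)$ converge?*

The norm estimates bound the discretization error through the best polynomial approximations $E_N(\phi)_p$. They give almost everywhere convergence if $\phi$ is continuous, or under a smoothness condition such as $\sum_N E_N(\phi)_p^p<\infty$. We know of no earlier criterion for a general integrable $\phi$ when $q\ge2$.

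On the circle, with $f=1$ and equally spaced nodes, the question is the classical one on Riemann sums. B. Jessen (see [8]) proved almost everywhere convergence when each number of nodes divides the next, and his theorem extends to increasing sequences of subgroups (see [9]). W. Rudin (see [10], and also [11]) showed that the full sequence can fail to converge for a bounded function.

We shall show that for $q\ge2$ the answer is different. The operators converge almost everywhere, for all sequences of positive quadrature rules of degree $2N$ and all $f=\phi*g$ with $g\in L^\infty(S^q)$, if and only if

$$\phi\in L^{1+1/q}_w .$$

These targets include all spherical polynomials. If $\phi\in L^1_w\setminus L_w^{1+1/q}$, there are rules with $O(N^q)$ nodes for which $M_{N,\phi}(1,x)$ is unbounded at almost every $x$. The sufficiency also holds for arbitrary Riemann sums of mesh $O(1/N)$.

The exponent $1+1/q$ is the one which governs complete convergence of averages of $N^q$ independent identically distributed random variables (see [12–14]). Our truncation and our necessity argument come from that theory. For fixed nodes, however, the functions $\phi(x\cdot\xi)$ of $x$ are not independent, and their correlations depend on the distances between the nodes.

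We control these correlations by a spherical form of the integral of P. Mattila (see [15]), which was studied for well-distributed sets in [16]. The two-scale induction in Section 3 is modelled on that of L. Guth, N. Solomon and H. Wang (see [17]), who obtained the corresponding distance bound in the plane. In place of their incidence geometry we use Wiener's principle that a function with nonnegative Fourier coefficients is controlled by its values near the origin (see [18]).

Below, $C$ and $c$ are positive constants which may depend on $q$ and on other fixed parameters, but not on $N$ or on the scales $m,L$. We write $A=O(B)$ for $|A|\le CB$, and $A\sim B$ for $cB\le A\le CB$. Functions are real and Borel measurable. A *dyadic number* is one of $1,2,4,\dots$. Except in Remark 4.3, $q\ge2$.

## 2. Some Facts on Spherical Harmonics and Quadrature

Let $\rho(x,y)=\arccos(x\cdot y)$ and $B(x,r)=\{y:\rho(x,y)\le r\}$. Let $d_l\sim(l+1)^{q-1}$ be the dimension of the space of spherical harmonics of degree $l$. Let $P_l$ be the Legendre polynomial of $S^q$, with $P_l(1)=1$. The polynomials $Q_l=\sqrt{d_l}\,P_l$ are orthonormal in $L^2_w$. We put

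$$\hat\phi(l)=\int_0^\pi\phi(\cos\theta)Q_l(\cos\theta)w(\theta)\,d\theta,\qquad Y_l\mu=d_lP_l*\mu .$$

Thus $Y_l$ is the projection onto the harmonics of degree $l$. The addition formula gives

$$s_l=s_l(\mu):=\iint P_l(x\cdot y)\,d\mu(x)\,d\mu(y)=d_l^{-1}\|Y_l\mu\|_2^2\ge0,$$

and the Funk–Hecke formula gives

$$Y_l(\phi*\mu)=d_l^{-1/2}\hat\phi(l)\,Y_l\mu,\qquad \|Y_l(\phi*\mu)\|_2^2=\hat\phi(l)^2s_l. \tag{2.1}$$

Fix $\eta\in C^\infty[0,\infty)$ with $0\le\eta\le1$, $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. Set $\Psi_M=\sum_l\eta(l/M)d_lP_l$.

**Lemma 2.1.** (a) *We have $|Q_l(\cos\theta)|w(\theta)^{1/2}\le C$ on $[0,\pi]$. In particular, $|P_l(\cos\theta)|\le C(l\theta)^{-(q-1)/2}$ for $l\ge1$ and $0<\theta\le\pi/2$. On $[0,\pi/2]$,*

$$Q_l(\cos\theta)w(\theta)^{1/2}=\sqrt{\frac2\pi}\cos\Big(\Big(l+\frac{q-1}2\Big)\theta-\frac{(q-1)\pi}4\Big)+O\Big(\frac1{1+l\theta}\Big).$$

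(b) *For integers $M\ge1$ and $0\le\theta\le\pi$,*

$$|\Psi_M(\cos\theta)|+\frac1M\Big|\frac d{d\theta}\Psi_M(\cos\theta)\Big|\le CM^q(1+M\theta)^{-q-1}.$$

(c) *A continuous positive definite kernel $F(x\cdot y)$ on $S^q$ has an expansion $F=\sum_kc_kP_k$ with $c_k\ge0$ and $\sum_kc_k<\infty$.*

(d) *A spherical harmonic $Y$ of degree $l\ge1$ on $S^2$ satisfies $\|Y\|_6\le Cl^{1/6}\|Y\|_2$.*

*Proof.* See [19, Theorems 7.32.2 and 8.21.13] for (a), [20, Section 2.6] for (b), [21] for (c), and [22] for (d). ∎

We also need a nonnegative kernel. For an integer $L\ge1$ let $Z=\sum_{l\le L/2}d_lP_l$ and $K_L=Z^2/Z(1)$. We have $\|Z\|_2^2=Z(1)\sim L^q$, and Bernstein's inequality gives $P_l(\cos\theta)\ge1-(l\theta)^2/2$. Hence

$$K_L\ge0,\quad \deg K_L\le L,\quad \|K_L\|_1=1,\quad K_L(\cos\theta)\ge cL^q\ \text{ for }0\le\theta\le1/L. \tag{2.2}$$

A signed measure $\mu$ is called *$N$-regular with constant $A$* if $|\mu|(B(x,1/N))\le AN^{-q}$ for every $x\in S^q$. The next lemma is standard; part (b) is due to M. Reimer (see [23]).

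**Lemma 2.2.** (a) *Let $\mu$ be $N$-regular with constant $A$. If $E$ is closed and $E^*$ is its closed $1/N$-neighbourhood, then $|\mu|(E)\le CA\,\sigma(E^*)$. For each fixed integer $J\ge1$, we have $\|\Psi_{JN}*\mu\|_\infty\le C_JA$.*

(b) *Every positive quadrature rule of degree $N$ is $N$-regular with a constant depending only on $q$.*

*Proof.* By Fubini's theorem,

$$cN^{-q}|\mu|(E)\le\int_{E^*}|\mu|(B(x,1/N))\,d\sigma(x)\le AN^{-q}\sigma(E^*).$$

In particular $|\mu|(B(x,r))\le CAr^q$ for $r\ge1/N$. Summing the bound of Lemma 2.1(b) over dyadic annuli completes (a). For a positive rule $\nu$ of degree $N$, (2.2) gives $cN^q\nu(B(x,1/N))\le K_N*\nu(x)=1$. ∎

The following form of the quadrature theorem of [3] lets the nodes be chosen independently of each other.

**Lemma 2.3.** *For every $N\geq1$ there is a partition of $S^q$ into Borel sets $\Omega_j$, with $v_j=\sigma(\Omega_j)\sim N^{-q}$, having the following property. Any points $\xi_j\in\Omega_j$ are the nodes of a quadrature rule of degree $2N$ whose weights satisfy $v_j/2\le a_j\le3v_j/2$.*

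*Proof.* Take the Voronoi cells of a maximal $\gamma/N$-separated set, where $0<\gamma\le1$. Let $P\in\Pi_{2N}$. Since $P=\Psi_{2N}*P$, Lemma 2.1(b) shows that, for every $x\in\Omega_j$,

$$\operatorname{osc}_{\Omega_j}P\le C\gamma N^q\int(1+N\rho(x,y))^{-q-1}|P(y)|\,d\sigma(y).$$

Integrate in $x$ and fix $\gamma$ small enough. Then $\sum_jv_j\operatorname{osc}_{\Omega_j}P\le\frac13\|P\|_1$. It follows that $\sum_jv_j|P(\xi_j)|\ge\frac23\|P\|_1$, and therefore

$$\Big|\int P\,d\sigma-\sum_jv_jP(\xi_j)\Big|\le\frac12\sum_jv_j|P(\xi_j)|.$$

By the Hahn–Banach theorem, the difference on the left equals $\sum_ju_jv_jP(\xi_j)$ with numbers $|u_j|\le\frac12$ independent of $P$. Take $a_j=(1+u_j)v_j$. ∎

The de la Vallée Poussin mean $V_N$ is convolution with the normalized kernel $c_N(1+t)^N$, so it is a contraction of $L^\infty(S^q)$. Its multipliers are (see [7, 24])

$$\omega_{N,l}=\frac{N!\,(N+q-1)!}{(N-l)!\,(N+l+q-1)!}\quad(l\le N),\qquad\omega_{N,l}=0\quad(l>N).$$

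Let $\lambda_l=l(l+q-1)$, fix an order $b\ge0$ for the Riesz means, and put

$$\widetilde V_Ng=\sum_{l=0}^N\frac{\omega_{N,l}}{(1-\lambda_l/\lambda_{N+1})^b}\,Y_lg .$$

**Lemma 2.4.** *We have $\|\widetilde V_Ng\|_\infty\le C\|g\|_\infty$. If $f$ is continuous, then $\widetilde V_Nf\to f$ uniformly.*

*Proof.* We may assume $N\ge q$. Put $u_l=\lambda_l/\lambda_{N+1}$. A direct computation gives

$$\lambda_l\,\omega_{n,l}=\lambda_n(\omega_{n,l}-\omega_{n-1,l}),\qquad n\ge1,\ l\ge0 .$$

Hence, for $j<q$, the operator with multipliers $u_l^j\omega_{N,l}$ is a combination of $V_N,\dots,V_{N-j}$ and has norm at most $2^j$.

On $[0,1)$, the function $(1-u)^{-b}$ differs from its Taylor polynomial of degree $q-1$ by $O(u^q(1-u)^{-b})$. The remaining part of $\widetilde V_N$ therefore has norm at most

$$C\sum_{l\le N}d_l\,\omega_{N,l}\,u_l^q(1-u_l)^{-b}.$$

We have $\omega_{N,l}\le e^{-l(l-1)/(2N)}$. For $l\le N/2$ we have $u_l\le\min(\frac12,Cl^2/N^2)$, so these terms contribute $O(N^{-q/2})$. The other terms are exponentially small, since $1-u_l\ge c/N$. This proves the bound.

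For fixed $l$ the multiplier of $\widetilde V_N$ tends to $1$. The second assertion follows by density of the polynomials. ∎

For a dyadic number $m$, an *$m$-block* is a set $\Gamma=\{jm,jm+1,\dots,(j+1)m-1\}$, where $j\ge0$ is an integer.

**Lemma 2.5.** *Let $m$ be dyadic, and let $\Gamma$ run over the $m$-blocks.*

(a) *For every finite sequence $(c_l)$,*

$$\int_0^{2/m}\Big|\sum_lc_lQ_l(\cos\theta)\Big|^2w(\theta)\,d\theta\le\frac Cm\sum_\Gamma\Big(\sum_{l\in\Gamma}|c_l|\Big)^2.$$

(b) *Let $\phi\in L^2_w$ satisfy $\phi(\cos\theta)=0$ for $\theta>2/m$, and put $e_\Gamma=\max_{l\in\Gamma}\hat\phi(l)^2$. Then*

$$\sum_\Gamma e_\Gamma\le\frac Cm\|\phi\|_2^2,\qquad\Big(\sum_\Gamma e_\Gamma^2\Big)^{1/2}\le\frac C{\sqrt m}\Big(\int_0^\pi|\phi(\cos\theta)|^{4/3}w(\theta)^{2/3}\,d\theta\Big)^{3/2}.$$

*Proof.* (a) Let $n=\lceil m/2\rceil$ and $T(\cos\theta)=n^{-1}\sum_{0\le k<n}\cos k\theta$. Then $T(\cos\theta)\ge\cos1$ on $[0,2/m]$, and $\int_0^\pi T(\cos\theta)^2d\theta\le\pi/n$. By Lemma 2.1(a), $\|TQ_l\|_2^2\le C/m$.

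Since $\deg T<m$, the product $TQ_l$ is a combination of the $Q_k$ with $|k-l|<m$. So two of the functions $T\sum_{l\in\Gamma}c_lQ_l$ are orthogonal when the indices of their blocks differ by at least $3$. The triangle inequality within each block now gives (a).

(b) Choose $l_\Gamma\in\Gamma$ at which the maximum is attained, and consider the map

$$F\longmapsto\Big(\int_0^{2/m}F(\theta)\,Q_{l_\Gamma}(\cos\theta)\,w(\theta)^{1/2}\,d\theta\Big)_\Gamma .$$

By (a) and duality, its norm from $L^2(d\theta)$ to $\ell^2$ is $O(m^{-1/2})$. By Lemma 2.1(a), its norm from $L^1(d\theta)$ to $\ell^\infty$ is $O(1)$. By the Riesz–Thorin theorem, its norm from $L^{4/3}(d\theta)$ to $\ell^4$ is $O(m^{-1/4})$. Take $F(\theta)=\phi(\cos\theta)w(\theta)^{1/2}$. ∎

## 3. The High-Frequency Part of a Zonal Network

In this section $N$ is dyadic, and $\mu$ is a nonnegative $N$-regular measure with constant $1$. The letters $m$ and $L$ denote dyadic numbers with $m\le N\le L$. No constant depends on $\mu$.

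Let $D$ be the image of $\mu\times\mu$ under $(x,y)\mapsto\rho(x,y)$. Then $s_l=\int P_l(\cos\theta)\,dD(\theta)$. Lemma 2.2(a), applied to the whole sphere and to annuli, gives

$$D([0,\pi])\le C,\qquad D([t,t+1/N])\le CN^{-1}(t+1/N)^{q-1}\quad(t\ge0). \tag{3.1}$$

We shall compare the concentration of $D$ on short intervals with the concentration of $(s_l)$ on blocks. Put $I_i=[i/L,(i+1)/L)$ and $s(\Gamma)=\sum_{l\in\Gamma}s_l$, and define

$$\mathcal E(m,L)=\sum_{L/N\le i<L/m}\Big(\frac Li\Big)^{q-1}D(I_i)^2,\qquad\mathcal S(m,L)=\sum_{\substack{\Gamma\subset[L,2L)\\ \Gamma\text{ an }m\text{-block}}}s(\Gamma)^2.$$

The intervals in the first sum tile $[1/N,1/m)$. Since $D\ge0$, the quantity $\mathcal E(m,L)$ is nonincreasing in $L$. Since $s_l\ge0$, the quantity $\mathcal S(m,L)$ is nondecreasing in $m$. By (3.1),

$$\mathcal E(m,L)\le\mathcal E(m,N)\le CN^{-1}m^{-q}. \tag{3.2}$$

Define a function $G_m$ and numbers $t_{l,m}$ by

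$$G_m(\rho(x,y))=\frac{\sigma\big(B(x,\frac1{2m})\cap B(y,\frac1{2m})\big)}{\sigma\big(B(x,\frac1{2m})\big)},\qquad t_{l,m}=\int_{[1/N,1/m)}P_l(\cos\theta)\,G_m(\theta)\,dD(\theta).$$

**Lemma 3.1.** *There is a dyadic number $J\ge2$, depending only on $q$, such that for every $m$-block $\Gamma\subset[JN,\infty)$ and every $l\in\Gamma$,*

$$s(\Gamma)\le Cm\,\big(N^{-q}+|t_{l,m}|\big).$$

*Proof.* The function $G_m$ takes values in $[0,1]$ and has Lipschitz constant $O(m)$. It vanishes for $\theta\ge1/m$ and is at least $c$ for $\theta\le1/(2m)$.

The kernel $G_m(\rho(x,y))$ is a Gram kernel, so its product with $P_l(x\cdot y)$ is positive definite. By Lemma 2.1(c),

$$G_m(\theta)P_l(\cos\theta)=\sum_kc_{l,k}P_k(\cos\theta),\qquad c_{l,k}=\Big(\frac{d_k}{d_l}\Big)^{1/2}\int_0^{1/m}G_m\,Q_lQ_k\,w\,d\theta\ge0,$$

and the series converges uniformly.

Let $k,l\in\Gamma$. Then $|k-l|<m$, $l\ge Jm$ and $k\sim l$. By Lemma 2.1(a),

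$$Q_lQ_kw=\frac1\pi\cos(k-l)\theta+\frac1\pi\cos\Big((k+l+q-1)\theta-\frac{(q-1)\pi}2\Big)+O\Big(\frac1{1+l\theta}\Big).$$

Integrate against $G_m$. The first term contributes at least $c/m$. The second contributes $O(1/l)$, by integration by parts. The third contributes $O(l^{-1}\log(1+l/m))$. Thus $c_{l,k}\ge c/m$ if $J$ is large enough.

All the numbers $c_{l,k}s_k$ are nonnegative, and so

$$\frac cm\,s(\Gamma)\le\sum_kc_{l,k}s_k=\int G_m(\theta)P_l(\cos\theta)\,dD\le D([0,1/N))+|t_{l,m}|.$$

It remains to use (3.1). ∎

We fix this $J$. For an $m$-block $\Gamma\subset[JN,\infty)$ put $t_\Gamma=m\min_{l\in\Gamma}|t_{l,m}|$, so that

$$s(\Gamma)\le C\,(mN^{-q}+t_\Gamma). \tag{3.3}$$

**Lemma 3.2.** *For $L\ge JN$,*

$$\sum_{\Gamma\subset[L,2L)}t_\Gamma^2\le CmL^{2-q}\,\mathcal E(m,L), \tag{3.4}$$

$$\mathcal S(m,L)\le C\big(mLN^{-2q}+mL^{2-q}\,\mathcal E(m,L)\big). \tag{3.5}$$

*For $L\ge N$, with $L'$ running over dyadic numbers,*

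$$\mathcal E(m,L)\le\frac CL\Big(m^{-q}+\frac1m\sum_{JN\le L'\le L}(L')^{q-1}\,\mathcal S(m,L')\Big). \tag{3.6}$$

*Proof.* Let $F$ be a polynomial of degree less than $2L$ with $\|F\|_2=1$. Then $H(\theta)=F(\cos\theta)^2w(\theta)$ is a trigonometric polynomial of degree $O(L)$. By Bernstein's inequality in $L^1$,

$$\sum_{1\le i<L}\Big(\frac iL\Big)^{q-1}\sup_{\theta\in I_i}F(\cos\theta)^2\le C\sum_{1\le i<L}\sup_{I_i}H\le C\int_0^\pi\big(L|H|+|H'|\big)\,d\theta\le CL .$$

The Cauchy–Schwarz inequality now yields

$$\Big|\int_{[1/N,1/m)}F(\cos\theta)\,G_m(\theta)\,dD\Big|^2\le CL\,\mathcal E(m,L).$$

The supremum of the left side over $F$ is $\sum_{l<2L}d_lt_{l,m}^2$. Since $t_\Gamma^2\le m\sum_{l\in\Gamma}t_{l,m}^2$, and $d_l\sim L^{q-1}$ on $[L,2L)$, we obtain (3.4). There are $L/m$ blocks in $[L,2L)$, so (3.5) follows from (3.3) and (3.4).

To prove (3.6), fix $e\in S^q$. Let $\widetilde D$ be the measure on $S^q$ which is invariant under the rotations fixing $e$ and whose image under $\rho(e,\cdot)$ is $D$. By (2.2), $K_L=\sum_{l\le L}\kappa_ld_lP_l$ with $|\kappa_l|\le1$.

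The average of $P_l(x\cdot y)$ over $\{y:\rho(e,y)=\theta\}$ is $P_l(x\cdot e)P_l(\cos\theta)$. Hence

$$K_L*\widetilde D(x)=\Phi(x\cdot e),\qquad\Phi=\sum_{l\le L}\kappa_ls_ld_lP_l\ge0 .$$

Let $I_i^*=[(i-1)/L,(i+2)/L]$. By (2.2), $D(I_i)\le C\int_{I_i^*}\Phi(\cos\theta)\,w\,d\theta$. Therefore

$$D(I_i)^2\le\frac CL\Big(\frac iL\Big)^{q-1}\int_{I_i^*}\Phi(\cos\theta)^2\,w\,d\theta .$$

For $L/N\le i<L/m$, the intervals $I_i^*$ lie in $[0,2/m]$ and have bounded overlap. Thus

$$\mathcal E(m,L)\le\frac CL\int_0^{2/m}\Phi(\cos\theta)^2\,w\,d\theta .$$

By Lemma 2.2(a), the part of $\Phi$ with $l<JN$ is bounded in absolute value by

$$\sum_{l<JN}d_ls_l\le\iint\Psi_{JN}(x\cdot y)\,d\mu(x)\,d\mu(y)\le C.$$

This part contributes $O(m^{-q})$ to the integral. To the other part apply Lemma 2.5(a), with $c_l=\kappa_ls_l\sqrt{d_l}$. This gives (3.6). ∎

Using (3.5) and (3.6) at two different values of $m$ improves the bound (3.2), and the improvement can be repeated.

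**Lemma 3.3.** *For every $\beta>0$,*

$$\mathcal E(m,L)\le C_\beta N^{-2}m^{1-q}(N/m)^\beta\qquad\text{if }L\ge N^2/m, \tag{3.7}$$

$$\mathcal S(m,L)\le C_\beta N^{2-2q}(L/N)^\beta\qquad\text{if }JN\le L\le N^2/m. \tag{3.8}$$

*Proof.* By (3.2), the estimate (3.7) holds for $\beta=1$. Suppose that it holds for some $\beta\in(0,1]$ and all $m$. We prove both estimates with the exponent $\beta'=\beta/(1+\beta)$.

Let $JN\le L\le N^2/m$ and put $K=L/N$. Let $R$ be the largest dyadic number not exceeding $K^{1/(1+\beta)}$, and put $m'=N/R$. Since $1\le R\le K\le N/m$, we have $m\le m'\le N$ and $L\ge N^2/m'$. By monotonicity, (3.5) and the hypothesis,

$$\mathcal S(m,L)\le\mathcal S(m',L)\le CN^{2-2q}\Big(\frac KR+\Big(\frac RK\Big)^{q-2}R^\beta\Big)\le CN^{2-2q}K^{\beta'}.$$

This is (3.8) for $\beta'$. Insert it into (3.6) with $L=N^2/m$ and sum the geometric series. The result is

$$\mathcal E(m,N^2/m)\le\frac{Cm}{N^2}\Big(m^{-q}+m^{-q}(N/m)^{\beta'}\Big).$$

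Since $\mathcal E(m,L)$ is nonincreasing in $L$, this is (3.7) for $\beta'$. The successive exponents are $1,\frac12,\frac13,\dots$, and the lemma follows. ∎

**Lemma 3.4.** *Let $\varepsilon>0$. To the $m$-blocks $\Gamma\subset[JN,\infty)$ one can assign numbers $r_\Gamma\ge0$ such that*

$$s(\Gamma)\le CmN^{-q}+r_\Gamma,\qquad\sum_\Gamma r_\Gamma^2\le C_\varepsilon N^{2-2q+\varepsilon}.$$

*If $m=N$, one can take $r_\Gamma=0$. In particular, $s_l\le CN^{1-q}$ for $l\ge JN$.*

*Proof.* If $m=N$, then $t_\Gamma=0$, and (3.3) applies. In general, let $\Gamma\subset[L,2L)$ and take $\beta=\varepsilon/2$.

If $L\le N^2/m$, put $r_\Gamma=s(\Gamma)$ and use (3.8). If $N^2/m<L\le N^{2q+1}$, put $r_\Gamma=Ct_\Gamma$ and use (3.3), (3.4) and (3.7), noting that $(mL)^{2-q}\le N^{4-2q}$. In both cases

$$\sum_{\Gamma\subset[L,2L)}r_\Gamma^2\le CN^{2-2q+\beta}.$$

These two cases involve $O(\log2N)$ values of $L$.

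If $L>N^{2q+1}$, then Lemma 2.1(a) and (3.1) give $|t_{l,m}|\le C(l/N)^{-1/2}\le CN^{-q}$ for $l\in\Gamma$. So we can take $r_\Gamma=0$. ∎

For $\phi\in L^2_w$ define the high-frequency part of $\phi*\mu$ by

$$U\phi=\phi*\mu-\phi*(\Psi_{JN}*\mu)=\sum_{l\ge JN}\Big(1-\eta\Big(\frac l{JN}\Big)\Big)Y_l(\phi*\mu).$$

By Lemma 2.2(a) and (2.1), there is a constant $C_0=C_0(q)$ such that

$$|\phi*\mu|\le C_0\|\phi\|_1+|U\phi|\ \text{ a.e.},\qquad\|U\phi\|_2^2\le\sum_{l\ge JN}\hat\phi(l)^2s_l. \tag{3.9}$$

The next lemma is our substitute for independence. Its first term is the variance bound for an average of $N^q$ independent terms. For the endpoint $p=1+1/q$ it is essential that this term has no factor $N^\varepsilon$.

**Lemma 3.5.** *For $\phi\in L^2_w$ and $\varepsilon>0$,*

$$\|U\phi\|_2^2\le C_\varepsilon\Big(N^{-q}\|\phi\|_2^2+N^{-q/2+\varepsilon}\|\phi\|_{4/3}^2\Big).$$

*Proof.* The substitution $\phi(t)\mapsto\phi(-t)$ does not change $|\hat\phi(l)|$, and hence does not change $\|U\phi\|_2$. Splitting $\phi$ into two parts, we may therefore assume that $\phi(\cos\theta)=0$ for $\theta>\pi/2$.

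Write $N=2^n$, let $k=\lceil1/\varepsilon\rceil$, and put $m_j=2^{\lfloor jn/k\rfloor}$ for $0\le j\le k$. Then $m_0=1$, $m_k=N$ and $m_{j+1}/m_j\le2N^{\varepsilon}$. For $j<k$, let $\phi_j$ be the part of $\phi$ on $2/m_{j+1}<\theta\le2/m_j$. Let $\phi_k$ be the part on $\theta\le2/N$. The number of parts depends only on $\varepsilon$, so it suffices to treat each of them.

Apply Lemmas 2.5(b) and 3.4 to $\phi_j$, with $m=m_j$. By (3.9),

$$\|U\phi_j\|_2^2\le\sum_{\Gamma\subset[JN,\infty)}e_\Gamma\,s(\Gamma)\le CN^{-q}\|\phi\|_2^2+\Big(\sum_\Gamma e_\Gamma^2\Big)^{1/2}\Big(\sum_\Gamma r_\Gamma^2\Big)^{1/2}.$$

The last term is zero for $j=k$. For $j<k$ we have $w\ge c\,m_{j+1}^{1-q}$ on the support of $\phi_j$. So the last term is at most

$$C\,m_j^{-1/2}\,m_{j+1}^{(q-1)/2}\,N^{1-q+\varepsilon/2}\,\|\phi\|_{4/3}^2 .$$

Finally, $m_j^{-1/2}m_{j+1}^{(q-1)/2}\le CN^{\varepsilon/2}N^{(q-2)/2}$, which gives the assertion. ∎

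When $q=2$, the factor $N^{-q/2+\varepsilon}$ just fails to be summable over all integers $N$, even for bounded $\phi$. The next lemma supplies the missing power of $N$.

**Lemma 3.6.** *For $\phi\in L^2_w$ and $\tau>0$,*

$$\sigma\{|U\phi|>\tau\}\le CN^{-q/2-1/20}\big(\tau^{-2}\|\phi\|_2^2+\tau^{-6}\|\phi\|_2^6\big).$$

*Proof.* If $q\ge3$, this follows from (3.9), the bound $s_l\le CN^{1-q}$ and Chebyshev's inequality.

Let $q=2$. For a large constant $C_1$ put

$$\Lambda=\{l\ge JN:\ s_l>C_1N^{-21/20}\}.$$

Lemma 3.4, with $m=1$ and $\varepsilon=1/30$, gives $|\Lambda|\le CN^{21/10-2+1/30}=CN^{2/15}$.

Next, Lemma 2.1(a) and (3.1) give

$$|t_{l,m}|\le Cl^{-1/2}\int_{[1/N,1/m)}\theta^{-1/2}\,dD\le Cl^{-1/2}m^{-3/2}.$$

Take $m\sim N^{3/4}$ in Lemma 3.1. For $l\ge\max(JN,N^{3/2})$ we find

$$s_l\le C\big(N^{-5/4}+l^{-1/2}N^{-3/8}\big)\le CN^{-9/8}.$$

Hence $\Lambda\subset[1,N^{3/2}]$ if $C_1$ is large enough.

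Write $U\phi=U'+U''$, where $U''$ consists of the terms with $l\in\Lambda$. Then $\|U'\|_2^2\le C_1N^{-21/20}\|\phi\|_2^2$. By Lemma 2.1(d), (2.1) and the bound $s_l\le C/N$,

$$\|U''\|_6\le C\sum_{l\in\Lambda}l^{1/6}|\hat\phi(l)|\,s_l^{1/2}\le CN^{-1/4}|\Lambda|^{1/2}\|\phi\|_2 .$$

Thus $\|U''\|_6^6\le CN^{-11/10}\|\phi\|_2^6$. Apply Chebyshev's inequality to $U'$ and to $U''$. ∎

## 4. Almost Everywhere Convergence of Zonal Translation Operators

We first treat general sequences of discretizations. The $k$-th of them may be thought of as having about $k^\alpha$ nodes, or more.

**Theorem 4.1.** *Let $q\ge2$ and $\alpha\ge2$, and let $N_k$ be positive integers with $N_k^q\ge ck^\alpha$. Let $\mu_k$ be signed measures which are $N_k$-regular with a common constant. Suppose that $\int F\,d\mu_k\to0$ for every $F\in C(S^q)$. If $\phi\in L_w^{1+1/\alpha}$, then*

$$\sum_{k=1}^\infty\sigma\{|\phi*\mu_k|>\tau\}<\infty\qquad\text{for every }\tau>0 .$$

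*In particular, $\phi*\mu_k\to0$ almost everywhere.*

*Proof.* Put $p=1+1/\alpha$. By Lemma 2.2(a), we may replace $N_k$ by the largest dyadic number not exceeding $k^{\alpha/q}$. Then $N_k^q\sim k^\alpha$. After dividing the measures by a constant, we may assume that their regularity constant is $1$.

We claim that, for $0\le\psi\in L^p_w$ and $\tau>0$,

$$\sum_k\sigma\big\{\psi*|\mu_k|>C_0\|\psi\|_1+3\tau\big\}<\infty. \tag{4.1}$$

Let $a=1/200$. Write $\psi=\psi_k'+\psi_k''+\psi_k'''$, where the three terms are the parts of $\psi$ on the sets

$$\{\psi\le N_k^a\},\qquad\{N_k^a<\psi\le N_k^q\},\qquad\{\psi>N_k^q\}.$$

Let $U_k$ be the operator $U$ of Section 3 for $|\mu_k|$ and $N_k$. By (3.9),

$$\psi*|\mu_k|\le C_0\|\psi\|_1+|U_k\psi_k'|+|U_k\psi_k''|+\psi_k'''*|\mu_k|\quad\text{a.e.}$$

We show that each of the last three terms exceeds $\tau$ on sets of summable measure.

For the first term we have $\|\psi_k'\|_2\le N_k^a$. Lemma 3.6 gives

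$$\sigma\{|U_k\psi_k'|>\tau\}\le C_\tau N_k^{-q/2-1/50}.$$

This is summable, because $N_k^{q}\sim k^{\alpha}$ and $\alpha\ge2$.

For the third term,

$$\sum_k\big\|\psi_k'''*|\mu_k|\big\|_1\le C\int_0^\pi\psi\cdot\#\{k:N_k^q<\psi\}\,w\,d\theta\le C\|\psi\|_p^p,$$

and Markov's inequality applies.

For the second term we use Lemma 3.5. If $t\ge1$, the sum of $N_k^{-q}$ over all $k$ with $N_k^q\ge t$ is at most $Ct^{1/\alpha-1}$. Therefore

$$\sum_kN_k^{-q}\|\psi_k''\|_2^2\le C\|\psi\|_p^p .$$

It remains to sum the numbers $B_k=N_k^{-q/2+\varepsilon}\|\psi_k''\|_{4/3}^2$. If $p>4/3$, then $\|\psi_k''\|_{4/3}^{4/3}\le N_k^{-a(p-4/3)}\|\psi\|_p^p$, so

$$B_k\le N_k^{-q/2+\varepsilon-a(3p-4)/2}\,\|\psi\|_p^{3p/2}.$$

If $p\le4/3$, then $\|\psi_k''\|_{4/3}^{4/3}\le N_k^{q(4/3-p)}\|\psi\|_p^p$, so

$$B_k\le N_k^{\varepsilon-3q/(2\alpha)}\,\|\psi\|_p^{3p/2}\le Ck^{-3/2+\varepsilon\alpha/q}\,\|\psi\|_p^{3p/2}.$$

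In both cases $\sum_kB_k<\infty$ for small $\varepsilon$. Thus $\sum_k\|U_k\psi_k''\|_2^2<\infty$, and Chebyshev's inequality completes the proof of (4.1).

Now choose a continuous $\phi_0$ with $\|\phi-\phi_0\|_1\le\tau$. The functions $\phi_0*\mu_k$ are equicontinuous and tend to zero pointwise, so they tend to zero uniformly. Apply (4.1) to $\psi=|\phi-\phi_0|$. We obtain

$$\sum_k\sigma\{|\phi*\mu_k|>(C_0+4)\tau\}<\infty .$$

Since $\tau$ is arbitrary, the first assertion follows. The Borel–Cantelli lemma gives the second. ∎

For example, for each $N$ divide $S^q$ into finitely many Borel sets $\Omega$ of diameter $O(1/N)$, and pick any points $\xi_\Omega\in\Omega$. The measures $\sum_\Omega\sigma(\Omega)\delta_{\xi_\Omega}-\sigma$ satisfy the hypotheses with $\alpha=q$. Hence, for $\phi\in L^{1+1/q}_w$, the Riemann sums $\sum_\Omega\sigma(\Omega)\phi(x\cdot\xi_\Omega)$ converge to the integral $\hat\phi(0)$ for almost every $x$.

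The integrability condition of Theorem 4.1 cannot be relaxed for any individual $\phi$.

**Theorem 4.2.** *Let $q\ge2$ and $\alpha>0$, and let $N_k$ be positive integers with $N_k^q\sim k^\alpha$. If $\phi\in L^1_w\setminus L^{1+1/\alpha}_w$, then there are positive quadrature rules $\nu_k$ of degree $2N_k$, with $O(N_k^q)$ nodes and weights $\sim N_k^{-q}$, such that*

$$\limsup_{k\to\infty}|\phi*\nu_k(x)|=\infty\qquad\text{for almost every }x .$$

*Proof.* Take the partition $\{\Omega_{k,j}\}$ of Lemma 2.3 for $N=N_k$. Its measures satisfy $c_1N_k^{-q}\le v_{k,j}\le c_2N_k^{-q}$. Choose $\xi_{k,j}$ uniformly at random in $\Omega_{k,j}$, independently for all $k$ and $j$.

Fix $x$ and an integer $H>2\|\phi\|_1$. The variables $Z_{k,j}=v_{k,j}|\phi(x\cdot\xi_{k,j})|$ are independent, and $\sum_j\mathbb EZ_{k,j}=\|\phi\|_1$. For fixed $k$, the events

$$A_{k,j}=\Big\{Z_{k,j}>H,\ \ \sum_{i\ne j}Z_{k,i}\le2\|\phi\|_1\Big\}$$

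are disjoint. Let $A_k$ be their union. By independence and Markov's inequality,

$$\mathbb P(A_k)\ge\frac12\sum_j\mathbb P(Z_{k,j}>H)\ge\frac{N_k^q}{2c_2}\,\sigma\big\{y:|\phi(x\cdot y)|>HN_k^q/c_1\big\}.$$

For large $t$, the sum of $N_k^q$ over all $k$ with $HN_k^q/c_1<t$ is at least $c_Ht^{1+1/\alpha}$. Since $\phi\notin L^{1+1/\alpha}_w$, it follows that $\sum_k\mathbb P(A_k)=\infty$. The events $A_k$ are independent, so almost surely infinitely many of them occur.

By Fubini's theorem, there is one choice of all the nodes for which this happens at almost every $x$, for every integer $H>2\|\phi\|_1$. Give these nodes the weights of Lemma 2.3. Whenever $A_k$ occurs,

$$|\phi*\nu_k(x)|\ge\frac H2-3\|\phi\|_1 .$$

Letting $H\to\infty$ proves the theorem. ∎

We now turn to the operators of [7]. Call a sequence $\nu_N=\sum_{\xi\in\mathcal C_N}a_\xi\delta_\xi$, $N\ge1$, *admissible* if $\nu_N$ is a positive quadrature rule of degree $2N$. Suppose that $\hat\phi(l)\ne0$ for all $l$. In our normalization the operators are

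$$M_{N,\phi}(f,x)=\sum_{\xi\in\mathcal C_N}a_\xi\,\phi(x\cdot\xi)\sum_{l=0}^N\frac{\sqrt{d_l}}{(1-\lambda_l/\lambda_{N+1})^b\,\hat\phi(l)}\,Y_l(V_Nf)(\xi).$$

**Theorem 4.3.** *Let $q\ge2$ and $b\ge0$, and let $\phi\in L^1_w$ satisfy $\hat\phi(l)\ne0$ for all $l\ge0$. The following statements are equivalent.*

(i) *$\phi\in L^{1+1/q}_w$.*

(ii) *For every admissible sequence, every $f=\phi*g$ with $g\in L^\infty(S^q)$, and every $\tau>0$,*

$$\sum_{N=1}^\infty\sigma\{|M_{N,\phi}(f)-f|>\tau\}<\infty .$$

(iii) *For every admissible sequence and every such $f$, we have $M_{N,\phi}(f)\to f$ almost everywhere.*

(iv) *For every admissible sequence with $O(N^q)$ nodes, $\sup_N|M_{N,\phi}(1,x)|$ is finite on a set of positive measure.*

*Proof.* Assume (i). Put $g_N=\widetilde V_Ng$ and $\mu_N=g_N\cdot(\nu_N-\sigma)$. By (2.1),

$$M_{N,\phi}(f)=\phi*(g_N\nu_N)=\widetilde V_Nf+\phi*\mu_N .$$

The function $f$ is continuous, being the convolution of an integrable function with a bounded one. By Lemma 2.4, $\widetilde V_Nf\to f$ uniformly and $\|g_N\|_\infty\le C\|g\|_\infty$. By Lemma 2.2(b), the measures $\mu_N$ are therefore $N$-regular with a common constant.

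Since $g_N\in\Pi_N$ and $\nu_N$ has degree $2N$, the measure $\mu_N$ annihilates $\Pi_N$. The total variations of the $\mu_N$ are bounded, so $\int F\,d\mu_N\to0$ for every continuous $F$. Theorem 4.1, with $N_k=k$ and $\alpha=q$, gives (ii).

The Borel–Cantelli lemma shows that (ii) implies (iii). Taking $g=1/\hat\phi(0)$ shows that (iii) implies (iv).

Finally, $M_{N,\phi}(1)=\phi*\nu_N/\hat\phi(0)$. If (i) fails, then Theorem 4.2, with $N_k=k$ and $\alpha=q$, shows that (iv) fails. ∎

**Remark 4.1.** The Riesz activation $\phi(x\cdot y)=|x-y|^{-s}$, $0<s<q$, is integrable and has positive Legendre coefficients. It satisfies the statements of Theorem 4.3 exactly when $s<q^2/(q+1)$. On $S^2$ the threshold is $s=4/3$.

**Remark 4.2.** The necessity in Theorem 4.3 concerns the class of all admissible sequences. A particular sequence can need less. For instance, suppose that one rule is used for all $N$ with $2^{k-1}<N\le2^k$. Theorem 4.1 then applies with $N_k=2^k$ and every $\alpha\ge2$. So $M_{N,\phi}(1)\to1$ almost everywhere as soon as $\phi\in L^p_w$ for some $p>1$.

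**Remark 4.3.** The restriction $q\ge2$ cannot be removed. By Rudin's theorem [10], applied to the odd primes, there is a function $0\le h\le1$ on the circle, of mean less than $1/8$, whose Riemann sums with an odd number of nodes have upper limit at least $1/2$ almost everywhere. Put

$$\phi(\cos\theta)=h(\theta)+h(-\theta)+\phi_0(\cos\theta),$$

where $\phi_0$ is continuous and is chosen so that no cosine coefficient of the sum vanishes. Then $\phi$ is bounded. The rules with $2N+1$ equally spaced nodes and equal weights are admissible, and for them

$$\limsup_{N\to\infty}\phi*\nu_N\ge\hat\phi(0)+\frac14\quad\text{a.e.}$$

Thus, for $q=1$, the values $M_{N,\phi}(1,x)$ fail to converge to $1$ at almost every $x$.
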